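# Threshold Sensing Policies Beyond Unit Energy Use: An Exact Criterion and the Large-Battery Cut-Off

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abu Alsheikh et al. showed that a mobile device spending at most one energy unit per activation has an optimal sensing policy that is a threshold in the battery level. We strengthen this theorem in two ways. First, suppose that sensing does not affect the user's activity and consumes a bounded random number of units. Threshold policies are then discount optimal in every instance if and only if the consumption, given that it is positive, has the same law in all activities. Second, for the average error under any number of data limits, we allow arbitrary bounded energy changes and a finite context that may depend on past actions. We assume that sleeping recharges the battery, that energy is scarce, that the shadow prices are unique, and that a connectivity condition holds. Then, apart from a number of levels that does not grow with the capacity $B$, every optimal policy draws its actions from one explicit set below an explicit level $\alpha B$ and from another above it. In the original model, under these assumptions, this locates every cut-off up to an additive constant.

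**Index Terms:** Activity tracking, constrained Markov decision processes, threshold policies, wireless charging.

## I. Introduction

A device that tracks its user must decide when a measurement is worth its energy and cellular data. Abu Alsheikh, Niyato, Lin, Tan and Kim [1] model this decision as a constrained Markov decision process (CMDP). Their main theorem [1, Theorem 3] states that the discounted Lagrangian problem has an optimal policy that sleeps below a cut-off battery level and senses above it.

That theorem assumes unit consumption and a context that the device cannot influence. In practice, different activities need different amounts of energy, and a synchronization changes what the backend knows. The theorem also does not say where the cut-offs lie. This paper addresses these three points.

- Section V-A determines exactly which consumption laws preserve the theorem when the context is exogenous (Theorem 3).
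- Section V-B treats action-dependent contexts, arbitrary bounded energy changes and any number of data limits, under the average criterion and assumptions (A1)–(A3) of Section IV. Outside three windows of bounded width, every optimal policy has two regimes, which meet at an explicit level $\alpha B$ (Theorem 4). The error caused by the finite battery is $\Theta(e^{-IB})$, with $I$ explicit.
- Section V-C specializes this to exogenous contexts. In the model of [1], under the same assumptions, each cut-off lies within a constant of $0$, $\alpha B$ or $B$.

Section II discusses earlier work, Section III gives the model, and Section IV introduces the relaxation. Section VI contains examples and Section VII concludes. The proofs are in the Appendix.

## II. Related Work

### A. Threshold Policies

With unit consumption, thresholds are classical in stock rationing [2] and admission control, including problems with several constraints [3]. Johansen and Stidham [4] proved monotone admission rules for random inputs by propagating the monotonicity of an expected value difference. The sufficiency half of Theorem 3 adapts their idea to a finite battery. Unequal sizes are known to destroy monotonicity in examples of the stochastic knapsack problem [5]. Theorem 3 shows that this happens for every pair of distinct laws.

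For action-dependent contexts, battery thresholds can be difficult to establish. A recent study [6], for instance, observes them numerically but does not prove them.

### B. Large Storage

Hunt and Laws [7] construct asymptotically optimal trunk reservation policies for calls of different sizes. Policies that switch between two consumption rates at half capacity, and their exponentially small losses, are studied in [8], [9]. These works construct good policies and bound their performance.

Closest to Theorem 4 are the solvency games of Berger et al. [10]. There an investor with a single context and unbounded wealth minimizes the probability of ruin, and actions are compared through the roots of their characteristic equations. An optimal action that is constant for large wealth exists under a technical condition, but not always. We use this comparison of roots in the multiplicative form of Howard and Matheson [11]. For general one-counter MDPs, Ajdarów et al. [12] study policies that are constant on intervals as a restricted class.

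Theorem 4 differs from these results in describing every exactly optimal policy of a constrained problem with a controlled context and two battery boundaries. It also locates the switch up to a constant. We know of no earlier result of this kind.

## III. Problem Formulation and Optimization

### A. System Model

The state is $s=(x,b)$, where the context $x$ lies in a finite set $\mathcal X$ and $b\in\{0,\dots,B\}$ is the battery level. The finite action set contains the sleep action $0$. Action $\delta$ incurs the detection error $c(x,\delta)$ and the data usage $d(x,\delta)\in\mathbb R^K$. It generates the next context $y$ and an integer energy change $\xi$ with joint law $p(y,\xi\mid x,\delta)$, where $|\xi|\le L$. The next state is
$$s'=(y,\min\{b+\xi,B\}).$$
All actions are allowed when $b\ge L$. At lower levels, the allowed actions do not depend on $B$, include sleep, and never make $b+\xi$ negative. Only $B$ varies in our asymptotic statements.

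The **exogenous model** is the following special case. The actions are sleep ($0$) and active ($1$). The context is a Markov chain with matrix $P$, and
$$\xi=e(x)-\delta w,$$
where $e(x)\ge0$ is the charge. The consumption $w$ is drawn after the decision, independently of $y$. It is zero with probability $1-g(x)$, and otherwise has a finitely supported law $G_x$ on the positive integers. Activation is allowed exactly when $b$ is at least the largest point in the support of $G_x$.

The model of [1] is the case in which $x=(u,e)$ consists of the activity and a Bernoulli charge, and every $G_x$ is the point mass at $1$. We take errors and connection probabilities to be independent of the battery level, as in the experiments of [1], and we do not allow sensing on an empty battery.

### B. Optimal Tracking Policy

Let $\phi$ range over the stationary state–action frequencies, that is, the probability laws on allowed pairs $(s,\delta)$ that satisfy the balance equations. Write $\phi[h]$ for the mean of $h$. As in [1], the CMDP is the linear program
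$$J_B=\min\{\phi[c]:\ \phi[d]\le D\}.\tag{1}$$
The Lagrangian problem with a fixed multiplier $\lambda$ is the case $K=0$, with $\lambda\cdot d$ absorbed into $c$. For $K=0$ we also consider the discounted error with factor $\beta\in[0,1)$.

**Definition 1.** A two-action policy is a *threshold policy* if, in each context, it is active exactly at the levels at or above some cut-off.

We use three standard facts about finite MDPs [13, Chs. 8–10].

- The minimum of a linear cost over stationary frequencies is attained on a recurrent class of a deterministic stationary policy.
- If the optimal average cost is independent of the initial state, then the average-cost optimality equation has a solution.
- In that case there is a solution for which, when $\beta$ is close enough to $1$, every discount-optimal action attains the minimum in the equation.

## IV. Pricing Energy and Data: A Lagrange Relaxation

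### A. The Problem Without a Battery

Let $\chi$ range over the stationary frequencies of the context process alone, with all actions allowed. Let $\bar\xi(x,\delta)$ be the mean energy change, and call $\chi[\bar\xi]$ the *drift*. The relaxed problem and its dual function are
$$J_\infty=\min\{\chi[c]:\chi[\bar\xi]\ge0,\ \chi[d]\le D\},\qquad 
\Gamma(v',\lambda)=\min_\chi\chi[c+\lambda\cdot(d-D)-v'\bar\xi].$$
The large-battery results use three assumptions, none of which involves $B$.

**(A1) Recovery.** Sleep has $\xi\ge0$. From every context, repeated sleep produces some $\xi>0$ with positive probability.

**(A2) Scarce energy and unique prices.** On $v'\ge0$, $\lambda\ge0$, the function $\Gamma$ has a unique maximizer $(v,\lambda^*)$, and $v>0$.

For the third assumption, consider the optimality equation of the priced context process:
$$\min_\delta\ell(x,\delta)=0,\qquad 
\ell(x,\delta)=c(x,\delta)+\lambda^*\cdot d(x,\delta)-v\bar\xi(x,\delta)+\mathbb E f(y)-f(x)-\gamma.\tag{2}$$
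Put $\mathcal A(x)=\{\delta:\ell(x,\delta)=0\}$. An *$\mathcal A$-policy* uses only these actions. Define a graph $\mathcal G$ on $\mathcal X\times\mathbb Z$ with an edge $(x,j)\to(y,j+\xi)$ whenever $p(y,\xi\mid x,\delta)>0$ for **every** $\delta\in\mathcal A(x)$.

**(A3) Connectivity.** Equation (2) has a solution $(\gamma,f)$ for which $\mathcal G$ is strongly connected.

Section VI gives simple sufficient conditions for these assumptions in the setting of [1].

### B. The Two Exponents

For a deterministic stationary $\mathcal A$-policy $\sigma$ on $\mathcal X$, let $\rho_\sigma(t)$ be the spectral radius of the matrix with entries $\sum_\xi p(y,\xi\mid x,\sigma(x))e^{t\xi}$. Define
$$\eta_+=\max\{\eta>0:\rho_\sigma(-\eta)=1\text{ for some }\sigma\},\qquad
\eta_-=\max\{\eta>0:\rho_\sigma(\eta)=1\text{ for some }\sigma\}.$$
These are the best exponential rates at which an $\mathcal A$-policy can avoid an empty and a full battery, respectively.

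**Lemma 2.** Under (A2) and (A3), both exponents exist, and there are positive functions $z_\pm$ with
$$z_\pm(x)=\min_{\delta\in\mathcal A(x)}\mathbb E\big[z_\pm(y)e^{\mp\eta_\pm\xi}\big].\tag{3}$$
Let $\mathcal A_\pm(x)$ be the sets of minimizers. Every deterministic policy using $\mathcal A_\pm$ attains $\eta_\pm$. Moreover, there are $\mu>0$ and functions $u_\pm$ such that
$$\mathbb E[\pm\xi+u_\pm(y)]-u_\pm(x)\ge\mu\qquad\text{for all }\delta\in\mathcal A_\pm(x).\tag{4}$$

*Proof:* See the Appendix.

Finally, set
$$\alpha=\frac{\eta_-}{\eta_++\eta_-},\qquad I=\frac{\eta_+\eta_-}{\eta_++\eta_-}.$$

## V. Threshold Structure of Optimal Policies

### A. An Exact Criterion for Every Capacity

**Theorem 3.** Consider the discounted exogenous model with $K=0$.

(a) If all $G_x$ equal one law $G$, then a threshold policy is optimal for every $P,e,g,c,B$ and $\beta\in[0,1)$.

(b) Take any two distinct finitely supported laws on the positive integers, and any two positive connection probabilities. There is an instance with two activities having these laws and probabilities, an irreducible activity chain and independent Bernoulli charging, in which no threshold policy is optimal.

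*Proof:* See the Appendix.

The main theorem of [1] is part (a) with $G$ the point mass at $1$. Part (b) shows that no larger family of consumption laws is possible.

### B. Two Regimes for General Contexts and Data Limits

**Theorem 4.** Assume (A1)–(A3). There are constants $C$ and $B_0$ such that, for all $B\ge B_0$, problem (1) is feasible and the following hold.

(a) If an optimal solution of (1) has $\phi(x,b,\delta)>0$, then
$$\delta\in\begin{cases}
\mathcal A(x),& C\le b\le B-C,\\
\mathcal A_+(x),& C\le b\le\alpha B-C,\\
\mathcal A_-(x),& \alpha B+C\le b\le B-C.
\end{cases}\tag{5}$$

(b) If $K=0$, then (5) also holds for every discount-optimal action at every state, once $\beta$ is close enough to $1$ (depending on $B$).

(c) $C^{-1}e^{-IB}\le J_B-J_\infty\le Ce^{-IB}$.

*Proof:* See the Appendix.

If each exponent is attained by a single policy, then all sets $\mathcal A_\pm(x)$ are singletons by Lemma 2. In that case, outside the three windows, the optimal action in each context is known and changes at most once.

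### C. Location of the Cut-Offs

In the exogenous model with $g>0$, let $\bar w(x)$ be the mean consumption of an activation. Define the *yield*
$$r(x)=\frac{c(x,0)-c(x,1)+\lambda^*\cdot\big(d(x,0)-d(x,1)\big)}{\bar w(x)}.$$

**Corollary 5.** Consider the exogenous model with $g>0$ and arbitrary laws $G_x$, under (A1)–(A3). At levels $C\le b\le B-C$, the optimal actions in Theorem 4(a) and (b) are as follows.

- If $r(x)>v$, the device is active.
- If $r(x)<v$, it sleeps.
- If $r(x)=v$, it sleeps for $b\le\alpha B-C$ and is active for $b\ge\alpha B+C$.

*Proof:* See the Appendix.

Thus the failure of monotonicity in Theorem 3(b) is confined here to boundedly many levels. Now suppose that the laws coincide, as in [1], that $K=0$, and that $\beta$ is close to $1$. Each optimal cut-off is then within a constant of $0$, $B$ or $\alpha B$, in the three cases respectively. The number of candidate threshold policies no longer grows with $B$.

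## VI. Examples and Discussion

### A. The Original Setting

Let the activity chain be irreducible with stationary law $\pi$, and let the charges be independent Bernoulli variables with mean $\nu\in(0,1)$. Let $c,d,g,G$ depend on the context only through the activity, with $0<g<1$. Then (A1) holds.

Given (A2), assumption (A3) holds as soon as some activity has $r(u)>v$. Indeed, a failed connection has the same effect as sleep, so $\mathcal G$ contains all sleep transitions. These can reach any context and raise the level by one. An activity with $r(u)>v$ can lower the level.

For $K=0$ and a positive yield value $v$, put
$$a_+=\sum_{r(u)>v}\pi(u)\bar w(u),\qquad a_-=\sum_{r(u)\ge v}\pi(u)\bar w(u).$$
The right and left derivatives of $\Gamma$ at $v$ are $a_+-\nu$ and $a_--\nu$. All three assumptions therefore hold if $0<a_+<\nu<a_-$.

If, in addition, activities are independent over time and consumption is one unit, then
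$$\eta_+=\ln\frac{\nu(1-a_+)}{(1-\nu)a_+},\qquad \eta_-=\ln\frac{(1-\nu)a_-}{\nu(1-a_-)}.$$
For example, $(a_+,\nu,a_-)=(0.1,0.15,0.2)$ gives $\alpha\approx0.43$ and $I\approx0.20$.

### B. A Controlled Context Can Reverse the Threshold

Take two contexts, $K=0$, and an independent Bernoulli charge of mean $0.7$ in each epoch.

- Sleep costs $1$ and switches the context.
- Activation in context 2 costs $0$, switches the context, and uses three units with probability $1/2$.
- Activation in context 1 costs $4/5$. With probability $1/2$ it switches the context and uses nothing. Otherwise it stays, and then uses one unit with conditional probability $1/2$.

Equation (2) holds with $v=2/5$, $f=(0,-1/5)$ and $\gamma=0.52$. It gives $\mathcal A(1)=\{0,1\}$ and $\mathcal A(2)=\{1\}$. The two deterministic $\mathcal A$-policies have drift $1/30$ (active in context 1) and $-1/20$ (asleep there), so (A2) holds. The graph $\mathcal G$ has round trips of total change $+1$ and $-3$, so (A3) holds.

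By Theorem 4, outside the windows, the device in context 1 is active *below* $\alpha B$ and asleep *above* it. The single switch thus survives in a controlled context, but its direction need not.

## VII. Conclusions and Future Work

For exogenous contexts, the threshold theorem of [1] holds in every instance exactly when positive consumption has a common law. Under (A1)–(A3), a two-regime form holds for general finite contexts and any number of data limits, with the switch at $\alpha B+O(1)$.

Theorem 4 does not cover abundant energy ($v=0$) or non-unique prices. Its constant $C$ comes from a compactness argument and is not explicit. An explicit constant would be the next step toward using the result in learning algorithms.

## Appendix

### A. Proof of Theorem 3

*Part (a).* Let $k$ be the largest point in the support of $G$. For a function $U$ of the level, define
$$MU(b)=U(b)-\sum_wG(w)U(b-w),\qquad b\ge k.$$
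Let $\mathcal C$ be the closed convex cone of nondecreasing functions on $\{0,\dots,B\}$ for which $MU$ is nonincreasing. Put $\kappa(x)=c(x,0)-c(x,1)$. The optimal discounted saving relative to permanent sleep satisfies
$$U(x,b)=\beta\sum_yP(x,y)V(y,\min\{b+e(x),B\}),$$
$$V(x,b)=U(x,b)+A(x,b),\qquad A(x,b)=\mathbf 1\{b\ge k\}\,[\kappa(x)-g(x)MU(x,b)]^+.$$
We show that both steps preserve $\mathcal C$ in each context.

Suppose $V\in\mathcal C$, and extend $V$ as a constant above $B$. For $b\ge B$ with $b\ge k$, we have $MV(b)=V(B)-\sum_wG(w)V(b-w)$, which is nonincreasing. Hence $MV$ is nonincreasing on all of $[k,\infty)$. Shifts by $e\ge0$ and nonnegative combinations then give $U\in\mathcal C$.

Suppose $U\in\mathcal C$. Then $A$ is nondecreasing, and so is $V$. For $b\ge k$,
$$MV(b)=\max\{MU(b),\ \kappa+(1-g)MU(b)\}-\sum_wG(w)A(b-w),$$
which is nonincreasing. Thus $V\in\mathcal C$.

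Value iteration from zero shows that the optimal $U$ lies in $\mathcal C$. Activating exactly when $b\ge k$ and $\kappa\ge gMU(b)$ is therefore an optimal threshold policy.

*Part (b).* Call the laws $G,G'$, with largest support points $k,k'$. Label them so that either $k<k'$, or $k=k'$ and $G'(j)>G(j)$ at the first index $j$ where they differ. Give activity 1 the law $G$ and activity 2 the law $G'$.

First let there be no charging, let activity 1 lead to activity 2, and let activity 2 be absorbing. Set $\kappa(2)=g(2)$. The expected undiscounted saving in activity 2 is then the expected number of positive consumptions. Its maximum $N(b)$ is attained by activating whenever possible, and
$$N(b)=0\quad(b<k'),\qquad N(b)=1+\sum_wG'(w)N(b-w)\quad(b\ge k').$$
Hence $U(1,\cdot)\to N$ as $\beta\uparrow1$. Let $M$ be the operator for $G$.

If $k<k'$, then $MN(k)=0$ and $MN(k')=1$. If $k=k'$, then
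$$MN(b)=1+\sum_w\big(G'(w)-G(w)\big)N(b-w),$$
so $MN(k)=1$ and $MN(k+j)=1+G'(j)-G(j)>1$.

In both cases, $MN(k)<MN(b_1)$ for some $b_1>k$. Take $B\ge b_1$, and choose $\kappa(1)/g(1)$ strictly between these two values. For $\beta$ near $1$, activation is strictly optimal at $(1,k)$, and sleep is strictly optimal at $(1,b_1)$.

Discounted values are continuous in the transition probabilities. Both strict preferences therefore persist when we make the activity matrix positive and add a small charging probability. Rescaling $\kappa$ places all errors in $[0,1]$. ∎

### B. Proof of Lemma 2

By (2), $\chi[c+\lambda^*\cdot d-v\bar\xi]=\gamma+\chi[\ell]$. The minimizers in $\Gamma(v,\lambda^*)$ are therefore the frequencies supported on $\mathcal A$, and $J_\infty=\gamma-\lambda^*\cdot D$.

Since $v>0$ is the unique maximizer of $\Gamma(\cdot,\lambda^*)$, its one-sided derivatives show that these frequencies include both positive and negative drifts. By (A3), every stationary $\mathcal A$-policy has an irreducible context chain. Passing to extreme points gives deterministic $\mathcal A$-policies of both drift signs.

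For an irreducible chain, $\log\rho_\sigma$ is convex and analytic, vanishes at $0$, and has derivative equal to the drift there [14, Ch. XI]. By (A3), there are closed context walks with positive and with negative total change. So $\log\rho_\sigma$ tends to infinity at both ends, and it is strictly convex. It has a negative root exactly when the drift is positive, and a positive root exactly when the drift is negative. Thus $\eta_\pm$ exist.

Let $\sigma$ attain $\eta_+$, with positive right eigenvector $z_+$. Suppose that some $\delta\in\mathcal A(x)$ gives $\mathbb E[z_+(y)e^{-\eta_+\xi}]<z_+(x)$. Substituting $\delta$ for $\sigma(x)$ makes the spectral radius at $-\eta_+$ smaller than one, by the Perron–Frobenius theorem. The new policy then has a root below $-\eta_+$, a contradiction. This proves (3).

Every deterministic policy using $\mathcal A_+$ has eigenvector $z_+$ with eigenvalue one. It therefore attains $\eta_+$ and has positive drift. The optimality equation for minimizing the drift over $\mathcal A_+$ gives (4). The argument for the other sign is symmetric. ∎

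### C. Preliminary Estimates

Assume (A1)–(A3), and let $B$ be large. The letters $C$ and $a$ denote positive constants that are independent of $B$ and may change between statements. Put
$$b^*=\lfloor\alpha B\rfloor,\qquad \varepsilon=e^{-IB},\qquad \omega(b)=e^{-\eta_+b}+e^{-\eta_-(B-b)},$$
$$Z_+(x,b)=z_+(x)e^{-\eta_+b},\qquad Z_-(x,b)=z_-(x)e^{-\eta_-(B-b)}.$$
Both terms of $\omega(b^*)$ are of order $\varepsilon$, and $\omega(b)/\varepsilon$ grows exponentially in $|b-b^*|$. In particular, $\varepsilon(1+|b-b^*|)\le C\omega(b)$. Fix a reference state $s^*=(x^*,b^*)$, and let $p_0$ be the smallest positive value of $p$.

Define the *excess cost*
$$q(s,\delta)=\ell(x,\delta)+v\,\mathbb E(b+\xi-B)^+\ge0.$$
With $h(x,b)=f(x)-vb$, equation (2) gives
$$c+\lambda^*\cdot d=\gamma+q+h(s)-\mathbb Eh(s').\tag{6}$$
Consequently, every stationary $\phi$ satisfies
$$\phi[c+\lambda\cdot(d-D)]=J_\infty+\phi[q]+(\lambda-\lambda^*)\cdot(\phi[d]-D).\tag{7}$$

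**Lemma 6.** Fix $n$, and let the target be any state within $n$ levels of $b^*$. From any $(x,b)$, some policy reaches the target in expected time at most $C_n(1+|b-b^*|)$, with expected total excess cost at most $C_n\omega(b)$.

*Proof.* We first reach a level within $L$ of $b^*$.

Suppose $b<b^*$. Use actions in $\mathcal A_+$ until the level is at least $b^*$. Whenever the level is below $L$, interrupt this rule and sleep until the level is at least a constant $b_1$. By (A1), each such spell has bounded expected length.

Between spells, $Z_+$ is a martingale. The probability of falling below $L$ before reaching $b^*$ is therefore at most $Ce^{-\eta_+b}$. For $b_1$ large enough, it is at most $1/2$ after each spell. So the expected number of spells is at most $Ce^{-\eta_+b}$, and only spells incur excess cost. By (4), the quantity $b+u_+(x)$ has drift at least $\mu$ outside spells. Optional stopping gives the time bound.

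Suppose $b>b^*$. Use actions in $\mathcal A_-$ until the level is at most $b^*$. The only excess cost is overflow. Without the cap, $Z_-$ would be a martingale, and the cap lowers $Z_-$ by at least a constant times the overflow. The expected total overflow is thus at most $CZ_-(x,b)$. The quantity $b-u_-(x)$ has drift at most $-\mu$, which gives the time bound.

From a state within $L$ levels of $b^*$, the graph $\mathcal G$ contains a path of bounded length to the target. Any $\mathcal A$-policy follows this path with probability bounded below, at no excess cost. At the first deviation, restart the whole procedure. Every restart occurs at bounded distance from $b^*$, so each further attempt has bounded expected length and expected cost $O(\varepsilon)$. The expected number of attempts is bounded. ∎

**Lemma 7.** Some stationary $\phi$ has $\phi[q]\le C\varepsilon$. Problem (1) is feasible, $J_B\le J_\infty+C\varepsilon$, and every optimal multiplier $\lambda_B$ satisfies $|\lambda_B-\lambda^*|\le C\varepsilon$.

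*Proof.* The concave polyhedral function
$$\max_{v'\ge0}\Gamma(v',\lambda)=\min\{\chi[c+\lambda\cdot(d-D)]:\chi[\bar\xi]\ge0\}$$
has the unique maximizer $\lambda^*$ on $\lambda\ge0$. By complementary slackness, the minimizers on the right at $\lambda^*$ are the zero-drift frequencies supported on $\mathcal A$. Let $\chi_1,\dots,\chi_m$ be the vertices of this set. Every feasible directional derivative at $\lambda^*$ is negative. By compactness, there is $a>0$ such that
$$\min_i\,(\lambda-\lambda^*)\cdot(\chi_i[d]-D)\le-2a|\lambda-\lambda^*|\qquad(\lambda\ge0).$$

For each $i$, repeat the following cycle. Start at $s^*$, run the stationary policy of $\chi_i$ for $N$ steps, and return to $s^*$ by Lemma 6. For fixed $N$ and large $B$, the first part meets neither boundary. By the ergodic theorem, its expected data usage is $N\chi_i[d]+o(N)$ and its expected absolute displacement is $o(N)$. The return therefore takes expected time $o(N)$, uniformly in large $B$. Its expected excess cost is at most $C_N\varepsilon$.

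Fix $N$ large enough. The long-run frequencies $\phi_i$ of this regenerative policy satisfy the balance equations, and
$$\phi_i[q]\le C\varepsilon,\qquad |\phi_i[d]-\chi_i[d]|\le a.$$
Let $\Gamma_B(\lambda)=\min_\phi\phi[c+\lambda\cdot(d-D)]$. By (7),
$$\Gamma_B(\lambda^*)\ge J_\infty,\qquad \Gamma_B(\lambda)\le J_\infty+C\varepsilon-a|\lambda-\lambda^*|.$$
All the claims follow from linear programming duality. ∎

**Lemma 8.** Fix $C_1$, and let $|\lambda-\lambda^*|\le C_1\varepsilon$. Let $\gamma_B$ be the minimum of $\phi[q+(\lambda-\lambda^*)\cdot d]$. Then $|\gamma_B|\le C\varepsilon$, and the equation
$$F(s)=\min_\delta\{q(s,\delta)+\theta(x,\delta)+\mathbb EF(s')\},\qquad \theta=(\lambda-\lambda^*)\cdot d-\gamma_B,\tag{8}$$
has a solution. Every solution with $F(s^*)=0$ satisfies
$$a\,\omega(b)-C\varepsilon(1+|b-b^*|)\le F(x,b)\le C\omega(b).\tag{9}$$

*Proof.* Lemma 7 and $q\ge0$ give $|\gamma_B|\le C\varepsilon$. Hence $|\theta|\le C\varepsilon$.

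*Existence.* By (A3), any two states at adjacent levels are joined by a path of bounded length in $\mathcal G$. Concatenating such paths and using Lemma 6, we obtain a constant $C_0$ such that every state with level in $[C_0,B-C_0]$ is reachable from every state.

Take a recurrent class of a deterministic policy that attains $\gamma_B$. If it avoids these levels, it lies entirely in the bottom layer or entirely in the top layer. Up to translation, only finitely many such classes and policies occur as $B$ varies. Each has positive average excess cost, since a class with zero excess cost would be closed under the edges of $\mathcal G$ and hence infinite. For large $B$, this contradicts $\gamma_B\le C\varepsilon$.

The optimal class is thus reachable from every state. So the optimal average cost is constant, and (8) has a solution.

*Upper bound.* Apply (8) along the policy of Lemma 6 with target $s^*$. This gives
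$$F(x,b)\le C\omega(b)+C\varepsilon(1+|b-b^*|)\le C\omega(b).$$
Starting at $s^*$ and exchanging the two endpoints gives
$$F(x,b)\ge-C_n\varepsilon\qquad(|b-b^*|\le n).\tag{10}$$

*Lower bound.* Consider
$$\Phi(x,b)=aZ_+(x,b)+R\varepsilon\,(b-b^*+u_+(x)).$$
We choose the constants $R$, $a$ and $n$, in this order, so that
$$q+\theta+\mathbb E\Phi(s')-\Phi(s)>0\tag{11}$$
for all allowed actions at levels $b\le b^*-n$. There are three cases.

- If $\delta\in\mathcal A_+(x)$, the left side is at least $(R\mu-C)\varepsilon$, by (3) and (4). This is positive for large $R$.
- If $\delta\notin\mathcal A(x)$, it is at least $\ell(x,\delta)-Ca-O(\varepsilon)$. This is positive for small $a$ and large $B$.
- If $\delta\in\mathcal A(x)\setminus\mathcal A_+(x)$, then $\mathbb EZ_+(s')\ge(1+a')Z_+(s)$ for a constant $a'>0$. The left side is at least $aa'Z_+(s)-O(\varepsilon)$, which is positive for large $n$.

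At a level $b\le b^*-n$, equations (8) and (11) give $(F-\Phi)(s)>\mathbb E(F-\Phi)(s')$ for a minimizing action. The minimum of $F-\Phi$ over the levels $b\le b^*-n+L$ is therefore attained above $b^*-n$. There it is at least $-C\varepsilon$, by (10). Together with (10), this proves the lower bound in (9) for $b\le b^*$.

For $b\ge b^*$, use $\Phi=aZ_-+R\varepsilon(b^*-b+u_-(x))$ in the same way. The only new point is the cap. It increases the linear term, and it lowers $aZ_-$ by at most $Ca$ times the overflow. For small $a$, the overflow term in $q$ covers this loss. ∎

**Lemma 9.** On $\mathcal X\times\mathbb Z$, let $Z(x,j)=z_+(x)e^{-\eta_+j}$. Suppose that
$$H(x,j)=\min_{\delta\in\mathcal A(x)}\mathbb EH(y,j+\xi)$$
and that $H/Z$ lies between two positive constants. Then $H/Z$ is constant. The same holds for $Z=z_-(x)e^{\eta_-j}$.

*Proof.* By reflection, it suffices to treat the first case. Call a function $N$ *excessive* if, at every state, $N(x,j)\ge\mathbb EN(y,j+\xi)$ for some action in $\mathcal A(x)$. For $t\ge0$, the function $H-tZ$ is excessive, using an action that minimizes for $H$. The function $tZ-H$ is also excessive, using an action in $\mathcal A_+(x)$.

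A nonnegative excessive $N$ satisfies $N(s')\le N(s)/p_0$ along every edge of $\mathcal G$. By (A3) and translation invariance, $N/Z$ is therefore at most $C\,(N/Z)(x,j)$ throughout the strip $\mathcal X\times\{j,\dots,j+L-1\}$.

Let $t_0=\inf H/Z$ and $t_1=\sup H/Z$. Apply the last observation to $H-t_0Z$ and to $t_1Z-H$. For each $\zeta\in(0,t_1)$, we obtain one strip on which $(t_0+\zeta)Z-H\ge0$, and another on which $H-(t_1-\zeta)Z\ge0$.

Both functions are excessive and tend to zero as $j\to\infty$. Each remains nonnegative at all levels above its strip. Otherwise, on the half-space starting at that strip, it would attain a negative minimum at a point above the strip. Excessiveness would pass this minimum to every successor in $\mathcal G$. By (A3), the minimum would eventually pass into the strip, since a jump cannot cross it. This is a contradiction.

At high levels both inequalities hold, so $t_1-\zeta\le t_0+\zeta$. Letting $\zeta\to0$ gives $t_0=t_1$. ∎

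### D. Proof of Theorem 4

We first show that every minimizing action in (8) satisfies (5), with a constant that is uniform over the multipliers and solutions in Lemma 8.

By (9), $|F|\le C\omega$. A minimizing action therefore has
$$\ell(x,\delta)\le F(s)-\theta-\mathbb EF(s')\le C\omega(b).$$
When $b$ and $B-b$ exceed a large constant, the right side is below the smallest positive value of $\ell$. This proves the first line of (5).

Suppose that the second line fails for every constant. Then there are capacities $B_n$, normalized solutions $F_n$, and levels $b_n$ with $b_n\to\infty$ and $b_n^*-b_n\to\infty$, at which a minimizing action lies outside $\mathcal A_+$. Passing to a subsequence, we may fix the context $x$ and the action $\delta$. Define
$$H_n(y,j)=e^{\eta_+b_n}F_n(y,b_n+j).$$
Since $\varepsilon_ne^{\eta_+b_n}$ is of order $e^{-\eta_+(b_n^*-b_n)}$, we have
$$e^{\eta_+b_n}\varepsilon_n(1+b_n^*-b_n)\to0.$$
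By (9), a further subsequence of $H_n$ converges pointwise to a function $H$ that lies between two positive multiples of $z_+(y)e^{-\eta_+j}$.

For fixed $j$ and large $n$, there is no overflow, and the minimizers lie in $\mathcal A$. The rescaled term $\theta$ tends to zero. So $H$ satisfies the equation of Lemma 9, and $\delta$ is a minimizer at $(x,0)$. By that lemma, $H$ is a positive multiple of $z_+(y)e^{-\eta_+j}$. Then (3) gives $\delta\in\mathcal A_+(x)$, a contradiction.

The third line follows in the same way, with the scaling factor $e^{\eta_-(B_n-b_n)}$.

*Part (a).* By Lemma 7, Lemma 8 applies at $\lambda=\lambda_B$. An optimal $\phi$ minimizes the Lagrangian at $\lambda_B$. Hence the nonnegative function $q+\theta+\mathbb EF(s')-F(s)$ has zero mean under $\phi$. So $\phi$ is supported on minimizing actions, which satisfy (5).

*Part (b).* By (6), adding $h$ turns solutions of (8) into solutions of the optimality equation for $c$, and conversely, with the same minimizers. The claim follows from the third fact in Section III-B.

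*Part (c).* The upper bound is in Lemma 7. For the lower bound, take $\lambda=\lambda^*$ in Lemma 8. Then $\theta=-\gamma_B$, and (7) gives $0\le\gamma_B\le J_B-J_\infty$.

By (9), there is a constant $n$ such that $F\ge\varepsilon$ whenever $|b-b^*|\ge n$. Since $F(s^*)=0$, the minimum $F_{\min}\le0$ is attained within $n$ levels of $b^*$. Choose a path of bounded length in $\mathcal G$ from a minimum point to the level $b^*+n$. Along this path there is no overflow, and minimizing actions lie in $\mathcal A$. Thus (8) gives, on each edge,
$$F(s')-F_{\min}\le\frac{F(s)-F_{\min}+\gamma_B}{p_0}.$$
Iterating along the path yields $\varepsilon\le C\gamma_B$. ∎

### E. Proof of Corollary 5

The law of $y$ does not depend on the action, so
$$\ell(x,1)-\ell(x,0)=\bar w(x)\,(v-r(x)).$$
Hence $\mathcal A(x)$ equals $\{1\}$, $\{0\}$ or $\{0,1\}$ when $r(x)>v$, $r(x)<v$ or $r(x)=v$, respectively.

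In the last case, activation multiplies the expectation for $z_+$ in (3) by $\mathbb Ee^{\eta_+w}>1$. It multiplies the expectation for $z_-$ by $\mathbb Ee^{-\eta_-w}<1$. Therefore $\mathcal A_+(x)=\{0\}$ and $\mathcal A_-(x)=\{1\}$, and Theorem 4 applies. ∎

## References

[1] M. Abu Alsheikh, D. Niyato, S. Lin, H.-P. Tan, and D. I. Kim, "Fast adaptation of activity sensing policies in mobile devices," arXiv:1611.03202, 2016.

[2] A. Y. Ha, "Inventory rationing in a make-to-stock production system with several demand classes and lost sales," *Management Science*, vol. 43, 1997.

[3] X. Fan-Orzechowski and E. A. Feinberg, "Optimality of randomized trunk reservation for a problem with multiple constraints," *Probability in the Engineering and Informational Sciences*, vol. 21, 2007.

[4] S. G. Johansen and S. Stidham, "Control of arrivals to a stochastic input–output system," *Advances in Applied Probability*, vol. 12, 1980.

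[5] J. D. Papastavrou, S. Rajagopalan, and A. J. Kleywegt, "The dynamic and stochastic knapsack problem with deadlines," *Management Science*, vol. 42, 1996.

[6] A. Nikkhah, A. Ephremides, and N. Pappas, "When fresh information is not enough: Age-of-actuation-optimal scheduling for energy-harvesting actuators," arXiv:2610.22304, 2026.

[7] P. J. Hunt and C. N. Laws, "Optimization via trunk reservation in single resource loss systems under heavy traffic," *Annals of Applied Probability*, vol. 7, 1997.

[8] R. Srivastava and C. E. Koksal, "Basic performance limits and tradeoffs in energy-harvesting sensor nodes with finite data and energy storage," *IEEE/ACM Transactions on Networking*, vol. 21, 2013.

[9] C. Onyeze, S. R. Sinclair, C. Hssaine, and S. Banerjee, "Sequential fair allocation with replenishments: A little envy goes an exponentially long way," preprint, 2025.

[10] N. Berger, N. Kapur, L. J. Schulman, and V. V. Vazirani, "Solvency games," in *Proc. FSTTCS*, 2008.

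[11] R. A. Howard and J. E. Matheson, "Risk-sensitive Markov decision processes," *Management Science*, vol. 18, 1972.

[12] M. Ajdarów, J. C. A. Main, P. Novotný, and M. Randour, "Taming infinity one chunk at a time: Concisely represented strategies in one-counter MDPs," arXiv:2503.00788, 2025.

[13] M. L. Puterman, *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

[14] S. Asmussen, *Applied Probability and Queues*, 2nd ed. Springer, 2003.
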